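\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \ \ $\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}

\title{European prices with a bid-ask spread determine the generator of a Markovian BSDE with random default times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Markovian backward stochastic differential equations driven by a Brownian motion of dimension $d\geq1$ and by $k$ default martingales. We ask whether the generator is determined by the time-zero prices of European claims, observed from one initial state. For linear pricing rules it is not. We work with Lipschitz generators which vanish at zero, satisfy a uniform comparison condition and are regular in the state variable. If large positions carry a bid-ask spread in every Brownian direction, we prove that the prices at any sequence of maturities decreasing to $T>0$ determine the whole generator at time $T$, including default intensities and contagion. A spread in every default direction has the same effect when the Brownian part of the generator is known. With no spread assumption, two generators independent of $y$ which give the same prices differ by a linear function. As an application, an ambiguity set with full drift uncertainty is determined by its European upper prices.\\
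\par\textit{Keywords:} Backward stochastic differential equation, Random default time, Inverse problem, Model uncertainty, Upper price
\end{abstract}

\section{Introduction}

A model of default risk is normally fitted to today's prices of European contracts, and is then used to price and hedge other contracts. The procedure is unambiguous only if the European prices determine the model. For the local volatility of one asset they do, by Dupire's formula \cite{D}. With several factors or several defaultable names they do not. A linear pricing rule reveals only the one-time marginal laws, and many dynamics share the same marginals; see Gy\"ongy \cite{Gy}, and Cont-Minca \cite{CM} for credit portfolios. This happens even among Markov models with two names.

Peng-Xu \cite{PX} proposed to describe prices in a defaultable market by BSDEs with random default time. In the Markovian case these read
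\begin{equation}\label{bsde}
Y_t=\xi+\int_t^T g(s,B_s,H_s,Y_s,Z_s,\zeta_s)\,ds-\int_t^T Z_s\,dB_s-\int_t^T\zeta_s\,dM_s,
\end{equation}
where $H$ is the vector of default indicators and $M$ is its compensated martingale. They proved existence, uniqueness and a comparison theorem; see \cite{KL,GW} for later work. Their motivation was model uncertainty. Suppose that the discount, drift and intensity parameters $(u,v,w)$ are known only to lie in a set $\Theta$. Then the upper price of $\xi$ solves (\ref{bsde}), and $g$ is essentially the support function of $\Theta$.

To use this theory one has to know $g$, or $\Theta$. The problem of finding a generator from market prices was emphasized by Peng \cite{P}. The uniqueness results known to us require much more than today's European prices. Chen \cite{C} uses the time-zero prices of all path-dependent claims. The converse comparison theorem of Briand et al.\ \cite{BCHMP} uses conditional prices at future dates; see Shi-Fan-Jiang \cite{SFJ} for recent work in this line. Park-Criens-Park \cite{PCP} recover model uncertainty, in a setting without jumps, from the infinitesimal generator of a valuation rule, that is, from prices at every initial state.

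In this paper the data are only the numbers
$$F_T(\phi):=Y_0\quad\mbox{for}\quad\xi=\phi(B_T,H_T),$$
where $(B_0,H_0)=(0,0)$ is fixed, $\phi$ is smooth with compact support, and $T$ varies. We show that the non-uniqueness of the linear theory disappears in the presence of a bid-ask spread, however small. Let $d\geq1$ and $k\geq0$. Let $g,\bar g$ satisfy the normalization, Lipschitz, comparison and regularity conditions (a)-(c), (r) of Section \ref{sec:pre}, and suppose that they give the same prices at maturities $T_n\downarrow T>0$.
\begin{itemize}
\item If the spread of $g$ for large positions is nonnegative, and positive whenever $z\neq0$, then $g(T,\cdot)=\bar g(T,\cdot)$ (Theorem \ref{thm:main}(i)). No convexity is assumed, and no spread condition is put on $\bar g$.
\item The same holds if this spread is instead positive in the default directions and the Brownian parts of $g$ and $\bar g$ agree (Theorem \ref{thm:main}(ii)).
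\item With no spread condition, if $g-\bar g$ does not depend on $y$, then it is linear at time $T$ (Theorem \ref{thm:linear}).
\end{itemize}
Thus uncertainty about the Brownian drift makes the whole contagion structure identifiable. To our knowledge the first statement is new also for $k=0$, for instance for the $\kappa$-ignorance model of Chen-Epstein \cite{CE}. These are uniqueness theorems, and we give no stability estimate. The volatility of the factor $B$ is taken as known, and the proofs use claims which depend on $B_T$.

The proof has two parts. First, $g-\bar g$ defines a vector field on the space of payoffs which is tangent to the level sets of $F_T$. The functional $F_T$ is weakly continuous and strictly monotone, and tests with bounded oscillations force the field to be linear. Its flow is then a group of symmetries of $F_T$. Second, we show that this group is trivial. A payoff of frequency $n$ and amplitude $n$ has a finite limiting cost, which records both the spread and the Euclidean metric. A symmetry must preserve this cost, so it is conformal, and Liouville's theorem applies.

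Several ideas are borrowed. The use of oscillations to show that a map is affine is classical in the theory of weak continuity (Tartar \cite{T}). High-frequency data were used by Kohn-Vogelius \cite{KV} for boundary determination in Calder\'on's problem. That nonlinearity can help in an inverse problem is known from Kurylev-Lassas-Uhlmann \cite{KLU}. Their method of repeated linearization is not available here, since our generators need not be differentiable.

Section \ref{sec:pre} fixes the notations and assumptions. Section \ref{sec:main} begins with a linear example and then proves the two main theorems. Section \ref{sec:app} applies them to upper prices. Standard estimates are collected in the Appendix.

\section{Notations and assumptions}\label{sec:pre}

Fix $T^*>0$, $d\geq1$ and $k\geq0$. Let $B$ be a $d$-dimensional Brownian motion starting at $0$. The default times $\tau_1,\dots,\tau_k$ are conditionally independent given $B$, with
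$$P(\tau_i>t\mid B)=\exp\Big(-\int_0^t\gamma^i(s,B_s)\,ds\Big).$$
The functions $\gamma^i$ are continuous and lie between two positive constants. Put $H^i_t=1_{\{\tau_i\leq t\}}$ and $M^i_t=H^i_t-\int_0^{t\wedge\tau_i}\gamma^i(s,B_s)ds$. We work in the augmented filtration of $(B,H)$, where hypotheses (A) and (H) of \cite{PX} hold.

The state space is $\mathbb{X}=\R^d\times\{0,1\}^k$, with points $(x,h)$. The term ``a.e.'' refers to the product of Lebesgue measure and counting measure. For $t>0$ this measure is equivalent to the law of $(B_t,H_t)$. We use the following notations.
\begin{itemize}
\item $\cB$ is the space of bounded Borel functions on $\mathbb{X}$, with the supremum norm $\|\cdot\|$. We write $\cS=C_b^\infty(\mathbb{X})$, and $\|\cdot\|_j$ for the $C_b^j$ norm.
\item $\eta_n\wto\eta$ means that $\sup_n\|\eta_n\|<\infty$ and $\eta_n\to\eta$ weakly$^*$ in $L^\infty$.
\item $\phi_h=\phi(\cdot,h)$, and $1_h$ is the indicator of the default state $h$.
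\item $\cP_r=e^{r\Delta/2}$ is the heat semigroup in the variable $x$.
\item $J\phi=(\phi,\nabla\phi,D\phi)$, where $D_i\phi(x,h)=\phi(x,h+e_i)-\phi(x,h)$ if $h_i=0$, and $D_i\phi(x,h)=0$ if $h_i=1$.
\end{itemize}

A generator is a real function $g(t,x,h,p)$ of $t\in[0,T^*]$, $(x,h)\in\mathbb{X}$ and $p=(y,z,\varsigma)\in\R\times\R^d\times\R^k$. All generators are assumed to satisfy:

\medskip
(a) $g$ is continuous, $g(t,x,h,0)=0$, and $g$ does not depend on $\varsigma_i$ when $h_i=1$;

(b) $|g(t,x,h,p)-g(t,x,h,p')|\leq C|p-p'|$ for a constant $C$;

(c) there is $\eps_0\in(0,1)$ such that, for $h_i=0$ and $r\geq0$,
$$g(t,x,h,y,z,\varsigma+re_i)-g(t,x,h,y,z,\varsigma)\geq(-1+\eps_0)\gamma^i(t,x)\,r.$$

Condition (c) is a uniform version of the comparison condition of \cite{PX}. By \cite[Theorem 3.1]{PX}, equation (\ref{bsde}) has a unique square integrable solution for each square integrable $\xi$. So $F_T(\phi)$ is defined for $\phi\in\cB$, and $F_T(0)=0$.

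The two generators being compared will also satisfy a regularity condition:

\medskip
(r) $g(t,\cdot,h,e)\in C_b^\infty(\R^d)$ for all $t,h$ and each coordinate vector $e$ of $\R^{1+d+k}$.
\medskip

The ask price of a claim is $F_T(\phi)$ and its bid price is $-F_T(-\phi)$. The next condition describes their difference for large positions:

\medskip
(s) the limit $g^\infty(t,x,h,p)=\lim_{\lambda\to\infty}\lambda^{-1}g(t,x,h,\lambda p)$ exists and is continuous, and the \emph{spread}
$$\Sigma(t,x,h,p):=g^\infty(t,x,h,p)+g^\infty(t,x,h,-p)$$
is nonnegative.
\medskip

We use it in two strict forms:

\medskip
(s1) (s) holds, and $\Sigma>0$ whenever $z\neq0$;

(s2) (s) holds, and $\Sigma>0$ whenever $\varsigma_i\neq0$ for some $i$ with $h_i=0$.
\medskip

The function $g^\infty$ satisfies (a)-(c) and is positively homogeneous in $p$. Its price functional is denoted by $F_T^\infty$. If $g$ is sublinear in $p$, then (s) holds with $g^\infty=g$.

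\section{Identification of the generator}\label{sec:main}

\subsection{An example}\label{sec:example}

Let $k=2$, $\gamma^1=\gamma^2=1$ and $g=0$. Let $\bar g=\sum_{i:h_i=0}(\lambda_i(t,h)-1)\varsigma_i$, where
\begin{align*}
\lambda_1(t,00)&=1+\tfrac12(1-e^{-t}),&\lambda_2(t,10)&=1+\tfrac12e^{-t},\\
\lambda_2(t,00)&=1-\tfrac12(1-e^{-t}),&\lambda_1(t,01)&=1-\tfrac12e^{-t}.
\end{align*}
The first generator prices by expectation with independent defaults. The second prices by expectation with the intensities $\lambda_i$.

In the first model, the states $00$, $10$ and $01$ have probabilities $e^{-2t}$, $e^{-t}(1-e^{-t})$ and $e^{-t}(1-e^{-t})$. With these probabilities, the new intensities add a flux $\frac12e^{-2t}(1-e^{-t})$ on both edges of the path $00\to10\to11$. They remove the same flux from both edges of $00\to01\to11$. So the same probabilities solve the forward equation of the second model.

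All European prices therefore agree, at all maturities. Yet only the second model has contagion, and the two models price the claim $1_{\{\tau_1<\tau_2\wedge T\}}$ differently. The same phenomenon occurs without defaults: for $d=2$, the drift $e^{-|x|^2}(-x_2,x_1)$ leaves all Brownian marginals unchanged.

Now add $\kappa|z|$ to both generators, for any $\kappa>0$. Theorem \ref{thm:main} below shows that their European prices can no longer all agree.

\subsection{Invisible claims}

Fix $T\in(0,T^*)$, and write $F=F_T$ and $F^\infty=F_T^\infty$. For $\eta\in\cB$ put
$$[\eta]:=\sup\Big\{\frac{|F(\phi+s\eta)-F(\phi)|}{|s|}:\ \phi\in\cB,\ s\neq0\Big\}.$$
This is a seminorm, and $[\eta]\leq C\|\eta\|$ by (\ref{L2}). We call $\eta$ \emph{invisible} if $[\eta]=0$.

\begin{lemma}\label{lem:basic}
(i) If $\eta_n\wto0$, then $[\eta_n]\to0$. In particular, $F$ is continuous along $\wto$, and $C_c^\infty(\mathbb{X})$ is dense in $\cB$ for $[\,\cdot\,]$.

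(ii) If $\eta\geq0$ is not a.e.\ zero, there is $c_\eta>0$ such that $F(\phi+s\eta)-F(\phi)\geq c_\eta s$ for all $\phi\in\cB$ and $s\geq0$. In particular, an invisible claim of one sign vanishes a.e.
\end{lemma}

\begin{proof}
(i) By (\ref{flow}), (\ref{short}) and (\ref{L2}), for $0<\tau<T$,
$$[\eta]\leq C\sqrt\tau\,\|\eta\|+C\big(E|\cP_\tau\eta(B_{T-\tau},H_{T-\tau})|^2\big)^{1/2}.$$
If $\eta_n\wto0$, then $\cP_\tau\eta_n\to0$ boundedly and pointwise. Let $n\to\infty$ and then $\tau\to0$.

(ii) By (\ref{linearize}) and the Cauchy-Schwarz inequality,
$$F(\phi+s\eta)-F(\phi)=sE[Q_T\,\eta(B_T,H_T)]\geq s\,\frac{\big(E\sqrt{\eta(B_T,H_T)}\big)^2}{E[Q_T^{-1}]},$$
and $E[Q_T^{-1}]$ is bounded independently of $\phi$ and $s$.
\end{proof}

A strict spread leaves very few invisible claims.

\begin{lemma}\label{lem:invisible}
Assume (s). Then $\lambda^{-1}F(\lambda\phi)\to F^\infty(\phi)$ as $\lambda\to\infty$, for every $\phi\in\cB$. Suppose that $F^\infty(\eta)=F^\infty(-\eta)=0$, as is the case when $\eta$ is invisible.

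(i) Under (s1), each $\eta_h$ is a.e.\ constant.

(ii) Under (s2), the functions $\eta_h$ all coincide a.e.
\end{lemma}

\begin{proof}
The functional $\lambda^{-1}F(\lambda\,\cdot)$ belongs to the generator $\lambda^{-1}g(t,x,h,\lambda p)$, which satisfies (b) and (c) with the same constants as $g$. The convergence follows from (\ref{linearize}) with $g'=g^\infty$ and from dominated convergence.

Let $U$ be the function of Proposition \ref{prop:markov} for the data $(g^\infty,-\eta)$. Then $-JU$, evaluated along $(B,H)$, solves the BSDE with payoff $\eta$ and generator $-g^\infty(t,x,h,-p)$. Compare this solution with the solution for $(g^\infty,\eta)$. Formula (\ref{linearize}) gives
$$0=F^\infty(\eta)+F^\infty(-\eta)=E\int_0^TQ_t\,\Sigma\big(t,B_t,H_t,JU(t,B_t,H_t)\big)\,dt.$$
Hence, for a.e.\ $t$, we have $\nabla U(t)=0$ a.e.\ under (s1), and $DU(t)=0$ a.e.\ under (s2). By (\ref{short}), $U(t)\wto-\eta$ as $t\uparrow T$. Both assertions follow.
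\end{proof}

\subsection{The difference of two generators is linear}

From now on $g$ and $\bar g$ satisfy (a)-(c) and (r). We suppose that their price functionals satisfy
\begin{equation}\label{data}
F_{T_n}(\phi)=\bar F_{T_n}(\phi)\quad\mbox{for all }\phi\in C_c^\infty(\mathbb{X})\mbox{ and all }n,
\end{equation}
where $T<T_n\leq T^*$ and $T_n\to T$. By Lemma \ref{lem:basic}(i), the equality extends to $\cB$. By (\ref{flow}) and (\ref{smooth}), $F_T=\bar F_T$ on $\cS$, and hence on $\cB$. Put
$$\delta(x,h,p)=(g-\bar g)(T,x,h,p),\qquad L\phi=\delta(\cdot,J\phi).$$

Since $F$ need not be differentiable, we use a weak notion of tangency. A \emph{field} is a map $V:\cS\to\cB$ such that $\|V\phi-V\phi'\|\leq C_V\|\phi-\phi'\|_1$ for a constant $C_V$. It is \emph{tangent} if
$$\liminf_{s\downarrow0}\,s^{-1}|F(\phi+sV\phi)-F(\phi)|=0\quad\mbox{for all }\phi\in\cS.$$

\begin{lemma}\label{lem:tangent}
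(i) Let $V$ be tangent. Let $s\mapsto\phi_s\in\cS$ be continuous for $\|\cdot\|_1$ and continuously differentiable for $\|\cdot\|$. Then, for $s_0<s_1$,
\begin{equation}\label{path}
|F(\phi_{s_1})-F(\phi_{s_0})|\leq\int_{s_0}^{s_1}[\dot\phi_s-V\phi_s]\,ds.
\end{equation}
In particular, for $\phi,\eta\in\cS$ and $s\in\R$,
\begin{equation}\label{segment}
|F(\phi+s\eta)-F(\phi)|\leq|s|\,[\eta-V\phi]+CC_V\,s^2\|\eta\|_1.
\end{equation}

(ii) A field $V$ is tangent if, for all $\phi,\eta\in\cS$,
$$|F(\phi+s\eta)-F(\phi)|\leq s[\eta-V\phi]+o(s)\quad\mbox{as }s\downarrow0.$$

(iii) The tangent fields form a vector space.

(iv) $L$ is tangent.
\end{lemma}

\begin{proof}
(i) The function $s\mapsto F(\phi_s)$ is locally Lipschitz. Where it is differentiable, its derivative is $\lim_{\eps\downarrow0}\eps^{-1}(F(\phi_s+\eps\dot\phi_s)-F(\phi_s))$. Compute this limit along a sequence which realizes the lower limit in the definition of tangency. Its modulus is then at most $[\dot\phi_s-V\phi_s]$.

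(ii) We have $|F(\phi+sV\phi)-F(\phi)|\leq2s[\eta-V\phi]+o(s)$, and $\cS$ is dense for $[\,\cdot\,]$.

(iii) Let $V=\alpha_1V_1+\alpha_2V_2$ with $V_1,V_2$ tangent. Choose $\eta_j\in\cS$ with $[\eta_j-V_j\phi]\leq\eps$. Two applications of (\ref{segment}) give
$$|F(\phi+s\alpha_1\eta_1+s\alpha_2\eta_2)-F(\phi)|\leq(|\alpha_1|+|\alpha_2|)\eps s+O(s^2).$$
Replacing each $\eta_j$ by $V_j\phi$ costs at most the first term again. Since $\eps$ is arbitrary, $V$ is tangent.

(iv) Fix $\phi,\beta\in\cS$ and let $\eps_n=T_n-T$. Put $A=\frac12\Delta\phi+G(T,\cdot,J\phi)$, with $G$ as in Proposition \ref{prop:markov}. Define $\bar A$ likewise, so that $A-\bar A=L\phi$.

Consider the payoff $\phi-\eps_n\beta$ with maturity $T_n$. By (\ref{mild}) and (\ref{smooth}), its value function at time $T$ is $\phi+\eps_n(A-\beta+\rho_n)$, where $\rho_n\to0$ boundedly and pointwise. The same holds for $\bar g$. By (\ref{flow}) and (\ref{data}),
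$$F\big(\phi+\eps_n(A-\beta+\rho_n)\big)=F\big(\phi+\eps_n(\bar A-\beta+\bar\rho_n)\big).$$
Therefore
$$\limsup_n\,\eps_n^{-1}|F(\phi+\eps_nL\phi)-F(\phi)|\leq2[\bar A-\beta].$$
The right side can be made arbitrarily small by the choice of $\beta$.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $g,\bar g$ satisfy (a)-(c), (r) and (\ref{data}), with $T>0$. Suppose that $(g-\bar g)(T,\cdot)$ does not depend on $y$, or that $g$ satisfies (s1) or (s2). Then $(g-\bar g)(T,x,h,p)$ is linear in $p$, with coefficients in $C_b^\infty(\R^d)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the variable $z$.} Fix a state $h$, a vector $\xi\in\R^d\setminus\{0\}$ and a ball $O$. By cutting off and mollifying a sawtooth function, we obtain $\psi_n\in C_c^\infty(O)$ such that $\|\psi_n\|\to0$, $\sup_n\|\nabla\psi_n\|<\infty$, and
$$\nabla\psi_n-1_O\,\xi\,\mathrm{sgn}\sin(n\xi\cdot x)\to0\quad\mbox{in measure}.$$
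For $\phi\in\cS$ we then have $L(\phi+\psi_n1_h)\wto L\phi+V\phi$, where
$$V\phi=1_O1_h\Big(\tfrac12\delta(\cdot,\phi,\nabla\phi+\xi,D\phi)+\tfrac12\delta(\cdot,\phi,\nabla\phi-\xi,D\phi)-\delta(\cdot,J\phi)\Big).$$
Apply (\ref{segment}) to $L$ at the point $\phi+\psi_n1_h$, and let $n\to\infty$. By Lemma \ref{lem:tangent}(ii), $L+V$ is tangent. Hence $V$ is tangent.

Suppose that the bracket is nonzero at $(x_0,h)$ for some $\phi$. If $O$ is a small ball around $x_0$, then $V\phi$ has one sign and is not a.e.\ zero. By Lemma \ref{lem:basic}(ii), this contradicts tangency. The variables on which $\delta(x_0,h,\cdot)$ depends can be prescribed freely through $J\phi(x_0,h)$. So $\delta$ is affine in $z$.

By (b), the slope cannot depend on $(y,\varsigma)$. Thus
$$(L\phi)_h(x)=b_h(x)\cdot\nabla\phi_h(x)+f_h(x,\phi(x)),$$
where $\phi(x)=(\phi_h(x))_h\in\R^{2^k}$. The functions $f_h(x,r)$ are continuous, and uniformly Lipschitz in $r$. By (r), $b_h\in C_b^\infty$. Let $\Phi^h_s$ be the flow of $b_h$.

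\emph{Step 2: second differences of $f$ are tangent.} Fix a state $h^0$ and $a\in\R$. Regard $1_{h^0}$ also as a vector of $\R^{2^k}$, and put
$$\Gamma_h(x,r)=\tfrac12f_h(x,r+a1_{h^0})+\tfrac12f_h(x,r-a1_{h^0})-f_h(x,r).$$
We claim that $V_O\phi=1_O\,\Gamma(\cdot,\phi(\cdot))$ is tangent for every bounded open $O\subset\R^d$.

Choose $\psi_n\in C_c^\infty(O)$ with $|\psi_n|\leq|a|$ and $\psi_n-a1_O\,\mathrm{sgn}\sin(nx_1)\to0$ in measure. Write $\Phi=\Phi^{h^0}$. For $\phi,\eta\in\cS$, consider the path
$$\phi^n_s=\phi+s\eta+(\psi_n\circ\Phi_s)1_{h^0}.$$
Since $\partial_s(\psi_n\circ\Phi_s)=b_{h^0}\cdot\nabla(\psi_n\circ\Phi_s)$, the derivatives of $\psi_n$ cancel in $\dot\phi^n_s-L\phi^n_s$. Since $\Phi_s$ is a diffeomorphism, we get $\phi^n_s\wto\phi+s\eta$ and
\begin{align*}
\dot\phi^n_s-L\phi^n_s&=\eta-b\cdot\nabla(\phi+s\eta)-f(\cdot,\phi^n_s)\\
&\wto\ \eta-L(\phi+s\eta)-(1_O\circ\Phi_s)\,\Gamma(\cdot,\phi+s\eta).
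\end{align*}
As $s\to0$, the last expression converges in the sense of $\wto$ to $\eta-L\phi-V_O\phi$. So (\ref{path}) and dominated convergence give
$$|F(\phi+s\eta)-F(\phi)|\leq s[\eta-L\phi-V_O\phi]+o(s).$$
The claim follows from Lemma \ref{lem:tangent}. Note that $C_{V_O}$ can be taken independent of $O$.

\emph{Step 3: second differences of $f$ are invisible.} Fix $r\in\R^{2^k}$ and a ball $O$. Let $\vartheta$ be a smooth $1$-periodic function with mean zero, equal to $1$ on $(0,\frac12)$. For $\phi\in\cS$ put
$$\phi^n=\phi+(r-\phi)\,\vartheta(nx_1),\qquad O_n=\{x\in O:\ nx_1\in(0,\tfrac12)+\mathbb{Z}\}.$$
Then $\phi^n\wto\phi$, and $\phi^n=r$ on $O_n$. Hence $V_{O_n}\phi^n\wto\omega:=\frac121_O\Gamma(\cdot,r)$. Passing to the limit in (\ref{segment}), we obtain
$$|F(\phi+s\eta)-F(\phi)|\leq|s|\,[\eta-\omega]+Cs^2\|\eta\|_1\qquad(\phi,\eta\in\cS).$$
The right side does not depend on $\phi$. Subdividing the segment therefore removes the quadratic term, and density extends the bound to $\phi\in\cB$. Thus $[\eta]\leq[\eta-\omega]$ for all $\eta\in\cS$. Letting $\eta$ approach $\omega$, we conclude that
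\begin{equation}\label{gammainv}
1_O\,\Gamma(\cdot,r)\ \mbox{ is invisible for every ball $O$ and every $r$.}
\end{equation}

\emph{Step 4: $\Gamma=0$.} Under (s1), this follows from (\ref{gammainv}) and Lemma \ref{lem:invisible}(i). Under (s2), Lemma \ref{lem:invisible}(ii) shows that $\Gamma_h$ does not depend on $h$. If $\Gamma(x_0,r)\neq0$, then for a small ball around $x_0$ the claim in (\ref{gammainv}) has one sign. This contradicts Lemma \ref{lem:basic}(ii).

Suppose now that $\delta$ does not depend on $y$. The function $f_h(x,\cdot)$ involves only the coordinates indexed by $I_h=\{h\}\cup\{h+e_i:h_i=0\}$. So $\Gamma_h=0$ unless $h^0\in I_h$. Two different sets $I_h$ which contain $h^0$ have no other common element.

Let $h^0\in I_h$, and let $r,r'$ differ only on $I_h\setminus\{h^0\}$. The invisible claim $1_O(\Gamma(\cdot,r)-\Gamma(\cdot,r'))$ is then carried by the single state $h$. It vanishes, by the sign argument just used. Moreover, $f_h$ is unchanged when the same constant is added to all coordinates of $r$. These two facts show that $\Gamma_h(x,r)$ does not depend on $r$. A nonzero constant second difference would force quadratic growth of $f_h(x,\cdot)$. So again $\Gamma=0$.

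Since $h^0$ and $a$ were arbitrary, $f_h(x,\cdot)$ is affine in each coordinate separately. It is therefore a polynomial. Being Lipschitz and zero at the origin, it is linear. The coefficients of $\delta$ are smooth by (r).
\end{proof}

\begin{remark}
\rm Some hypothesis of the kind made in Theorem \ref{thm:linear} is needed. Take $k=1$, $\gamma^1=1$ and $g=0$. Let $\bar g=\frac12(1-e^{-t})\sin(y+\varsigma)$ before default and $\bar g=-\frac12e^{-t}\sin y$ after default. For a European claim, both sines equal $\sin\bar U_1(t,B_t)$, where $\bar U_1$ is the post-default value function. Since $B$ and $H$ are independent, the generator has mean zero along the solution. So this nonlinear generator gives the same European prices as $g=0$.
\end{remark}

\subsection{The identification theorem}

It remains to show that a strict spread rules out a linear difference. For this we compute the price of large, rapidly oscillating payoffs.

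A sequence $\psi^n\in\cS$ is called a \emph{wave sequence} if its members are supported in one compact set and
\begin{equation}\label{wave}
n\|\cP_r\psi^n\|+\|\nabla\cP_r\psi^n\|\leq\frac{Cn^2}{(1+n^2r)^2},\qquad0\leq r\leq T.
\end{equation}
Under (s), put
$$N[\psi^n](x,h)=\int_0^Tg^\infty\big(T,x,h,0,\nabla\cP_r\psi^n_h(x),0\big)\,dr.$$
By (\ref{wave}), these functions are uniformly bounded.

\begin{lemma}\label{lem:wave}
Assume (s). Let $\psi^n$ be a wave sequence, and suppose that $N[\psi^n]\wto N$ along a subsequence. Then $N$ vanishes a.e.\ outside a compact set, and along this subsequence
$$F^\infty(\phi+\psi^n)\to F^\infty(\phi+N)\quad\mbox{for every }\phi\in\cB.$$
\end{lemma}

\begin{proof}
Let the compact set $K\subset\R^d$ contain the supports of all $\psi^n_h$. By (\ref{wave}), $n^{-2}|\cP_{\rho/n^2}\nabla\psi^n_h(x)|$ is at most $C(1+\rho)^{-2}$, and also at most $C\,P(x+B_\rho/n\in K)$. Substituting $r=\rho/n^2$, we see that $N[\psi^n](x,h)\to0$ for $x\notin K$.

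Let $U^n$ solve (\ref{mild}) for the data $(g^\infty,\phi+\psi^n)$. Put $m_n(\tau)=\|U^n(T-\tau)-\cP_\tau\psi^n\|_1$. Then
$$m_n(\tau)\leq\frac{C\|\phi\|}{\sqrt\tau}+C\int_0^\tau\frac1{\sqrt{\tau-r}}\Big(\frac{n^2}{(1+n^2r)^2}+m_n(r)\Big)dr.$$
Splitting the integral at $\tau/2$ shows that the first term in the bracket contributes at most $C\tau^{-1/2}$. By (\ref{gronwall}), $m_n(\tau)\leq C\tau^{-1/2}$ uniformly in $n$. Also $\int_0^T\|\cP_r\psi^n\|dr\leq C/n$. Inserting these bounds in (\ref{mild}) gives
\begin{align*}
U^n(T-\tau)={}&\cP_\tau\phi+\cP_\tau\psi^n+\int_0^\tau\cP_{\tau-r}\,g^\infty(T-r,\cdot,0,\nabla\cP_r\psi^n,0)\,dr\\
&+O(\sqrt\tau)+O(1/n),
\end{align*}
where the errors are uniform.

Fix $\tau$ and let $n\to\infty$. Then $\|\cP_\tau\psi^n\|\to0$. The integrand is bounded by $Cn^2(1+n^2r)^{-2}$, which has bounded mass and concentrates at $r=0$. As $r\to0$, we have $\cP_{\tau-r}\to\cP_\tau$ in operator norm on $\cB$. By homogeneity and continuity,
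$$|g^\infty(T-r,x,h,0,z,0)-g^\infty(T,x,h,0,z,0)|\leq\epsilon(r,x)|z|,$$
where $\epsilon$ is bounded and $\epsilon(r,x)\to0$ as $r\to0$. So the integral differs from $\cP_\tau N[\psi^n]$ by a term which tends to zero boundedly and pointwise. It therefore converges in the same sense to $\cP_\tau N$.

By (\ref{short}), the solution with payoff $\phi+N$ equals $\cP_\tau(\phi+N)+O(\sqrt\tau)$ at time $T-\tau$. Now (\ref{flow}) and (\ref{L2}) give
$$\limsup_n|F^\infty(\phi+\psi^n)-F^\infty(\phi+N)|\leq C\sqrt\tau.$$
Let $\tau\to0$.
\end{proof}

For a sum of two waves the limit is explicit. Write $\sigma_{x,h}(z)=\Sigma(T,x,h,0,z,0)$, and let $\langle\,\cdot\,\rangle$ denote the average over $(\omega_1,\omega_2)\in[0,2\pi]^2$. For $a\in\R^2$ and nonzero $\xi_1,\xi_2\in\R^d$, put
$$\cN_{x,h}(a;\xi_1,\xi_2)=\frac12\int_0^\infty\Big\langle\sigma_{x,h}\Big(\sum_{j=1}^2a_je^{-\rho|\xi_j|^2/2}\,\xi_j\cos\omega_j\Big)\Big\rangle\,d\rho.$$
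This function is continuous in $x$ and positively homogeneous in $a$. For one wave,
\begin{equation}\label{onewave}
\cN_{x,h}\big((1,0);\xi_1,\xi_2\big)=\frac{2\,\sigma_{x,h}(\xi_1)}{\pi|\xi_1|^2}.
\end{equation}

Call a diffeomorphism $\Psi$ of $\R^d$ \emph{regular} if its Jacobian matrix $\Psi'$ and the inverse matrix have entries in $C_b^\infty$. Let $\Psi$ be regular and $0\leq\chi\in C_c^\infty(\R^d)$. Suppose that $\xi_1,\xi_2$ are linearly independent, or that $a_2=0$. If a wave sequence has the component $\psi^n_h=n\chi\sum_ja_j\sin(n\xi_j\cdot\Psi)$, then
\begin{equation}\label{limit}
N[\pm\psi^n](x,h)\ \wto\ \chi(x)\,\cN_{x,h}\big(a;\Psi'(x)^\top\xi_1,\Psi'(x)^\top\xi_2\big).
\end{equation}
To see this, substitute $r=\rho/n^2$ and use (\ref{wkb}) with dominated convergence. Up to a uniformly small error, $N[\pm\psi^n](x,h)$ is then a continuous function of $x$ and of the phases $n\xi_j\cdot\Psi(x)$, periodic in the phases. After the change of variable $x'=\Psi(x)$, the Riemann-Lebesgue lemma shows that the weak limit is the average over the phases. The shift $\omega_j\mapsto\omega_j+\pi$ shows that only the even part $\frac12\sigma_{x,h}$ of $g^\infty$ contributes.

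The next lemma says that the interaction of two waves detects the Euclidean metric.

\begin{lemma}\label{lem:conformal}
Assume (s1) and $d\geq2$. Let $x,x'\in\R^d$, and let $A$ be an invertible matrix such that
$$\cN_{x,h}(a;A^\top\xi_1,A^\top\xi_2)=\cN_{x',h}(a;\xi_1,\xi_2)$$
for all $a$ and all linearly independent $\xi_1,\xi_2$. Then $AA^\top$ is a multiple of the identity.
\end{lemma}

\begin{proof}
Fix independent $\xi_1,\xi_2$. Put $q_j=|\xi_j|^2/2$ and $\tilde q_j=|A^\top\xi_j|^2/2$, and
$$\nu(a)=\Big\langle\sigma_{x',h}\Big(\sum_ja_j\xi_j\cos\omega_j\Big)\Big\rangle,\qquad
\tilde\nu(a)=\Big\langle\sigma_{x,h}\Big(\sum_ja_jA^\top\xi_j\cos\omega_j\Big)\Big\rangle.$$
Use the hypothesis with $(a_j,\xi_j)$ replaced by $(a_j/\sqrt{l_j},\sqrt{l_j}\,\xi_j)$, where $l_1,l_2>0$. With $a_j=e^{\alpha_j}$, it says that
$$K^l(\alpha):=\int_0^\infty\nu\big(e^{\alpha_1-l_1q_1\rho},e^{\alpha_2-l_2q_2\rho}\big)d\rho
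=\int_0^\infty\tilde\nu\big(e^{\alpha_1-l_1\tilde q_1\rho},e^{\alpha_2-l_2\tilde q_2\rho}\big)d\rho.$$
Hence, as distributions in $\alpha\in\R^2$,
$$q_1l_1\partial_1K^l+q_2l_2\partial_2K^l=\nu,\qquad\tilde q_1l_1\partial_1K^l+\tilde q_2l_2\partial_2K^l=\tilde\nu.$$

Suppose that $q_1\tilde q_2\neq q_2\tilde q_1$. Solving the system shows that $\kappa_j:=l_j\partial_jK^l$ does not depend on $l$. Since $\partial_2\kappa_1/l_1=\partial_1\kappa_2/l_2$ for all $l$, both sides vanish. Thus $\partial_1\partial_2\nu=0$, and $\nu(1,1)+\nu(\eps,\eps)=\nu(1,\eps)+\nu(\eps,1)$ for $\eps>0$. Letting $\eps\to0$, we get
\begin{equation}\label{additive}
\nu(1,1)=\nu(1,0)+\nu(0,1).
\end{equation}

If $AA^\top$ is not a multiple of the identity, then $q_1\tilde q_2-q_2\tilde q_1$ is a nonzero polynomial in $(\xi_1,\xi_2)$. So (\ref{additive}) holds for a dense set of pairs. By continuity it also holds for $\xi_1=\xi_2\neq0$. Since $\sigma_{x',h}(\xi_1)>0$, it then reads
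$$\langle|\cos\omega_1+\cos\omega_2|\rangle=\langle|\cos\omega_1|+|\cos\omega_2|\rangle,$$
which is false.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\geq1$ and $k\geq0$, and let $g,\bar g$ satisfy (a)-(c) and (r). Suppose that their European prices agree as in (\ref{data}), at maturities $T_n>T$ converging to $T>0$. Then $g(T,\cdot)=\bar g(T,\cdot)$ in each of the following cases:

(i) $g$ satisfies (s1);

(ii) $g$ satisfies (s2), and $g(T,x,h,0,z,0)=\bar g(T,x,h,0,z,0)$ for all $x,h,z$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:linear},
$$(L\phi)_h=b_h\cdot\nabla\phi_h+m_h\phi_h+\sum_{i:h_i=0}c_{h,i}\,\phi_{h+e_i},$$
with coefficients in $C_b^\infty$. We must show that they all vanish.

Put $R^h_s\psi=\exp(\int_0^sm_h\circ\Phi^h_r\,dr)\,\psi\circ\Phi^h_s$. The group $(S_s)_{s\in\R}$ generated by $L$ is given by
\begin{equation}\label{group}
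(S_s\phi)_h=R^h_s\phi_h+\sum_{i:h_i=0}\int_0^sR^h_{s-r}\big(c_{h,i}(S_r\phi)_{h+e_i}\big)\,dr.
\end{equation}
This recursion ends after at most $k$ steps, because a default cannot be reversed. It defines a group on $\cB$ which preserves $\cS$, compactness of supports and bounded pointwise convergence. By (\ref{path}), $F\circ S_s=F$ on $\cS$. By bounded pointwise limits and Lemma \ref{lem:invisible},
\begin{equation}\label{symmetry}
F\circ S_s=F,\qquad F^\infty\circ S_s=F^\infty,\qquad[S_s\,\cdot\,]=[\,\cdot\,]\qquad\mbox{on }\cB.
\end{equation}

\emph{Case (i), Step 1: the group preserves the cost of waves.} Fix $h$, and take $\chi,a,\xi_1,\xi_2$ as in (\ref{limit}). Put
$$\psi^n=n\chi\sum_ja_j\sin(n\xi_j\cdot x)\,1_h,\qquad N=\chi\,\cN_{\cdot,h}(a;\xi_1,\xi_2)\,1_h.$$
By Lemma \ref{lem:phase}, $\psi^n$ is a wave sequence. By (\ref{limit}), $N[\pm\psi^n]\wto N$.

Fix $s$. By (\ref{group}), the component of $S_s\psi^n$ in state $h$ is $R^h_s\psi^n_h$. Each other component is a finite sum of integrals, over compact parameter sets, of functions $\alpha\,(\psi^n_h\circ\Psi)$. Here $\alpha\in C_b^\infty$ and $\Psi$ is regular, with bounds uniform in the parameters. By Lemma \ref{lem:phase} again, $S_s\psi^n$ is a wave sequence.

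Pass to a subsequence along which $N[\pm S_s\psi^n]\wto N^\pm$. For $\phi\in\cB$, Lemma \ref{lem:wave} and (\ref{symmetry}) give
\begin{align*}
F^\infty(S_s\phi+N^\pm)&=\lim_nF^\infty(S_s\phi\pm S_s\psi^n)=\lim_nF^\infty(\phi\pm\psi^n)\\
&=F^\infty(\phi+N)=F^\infty(S_s\phi+S_sN).
\end{align*}
Choose $\phi$ so that $S_s\phi=-S_sN$, and then so that $S_s\phi=-N^\pm$. It follows that $\eta=N^\pm-S_sN$ satisfies $F^\infty(\eta)=F^\infty(-\eta)=0$. This function vanishes outside a compact set, so Lemma \ref{lem:invisible}(i) gives
\begin{equation}\label{key}
N^+=N^-=S_sN\quad\mbox{a.e.}
\end{equation}

\emph{Step 2: the coefficients $c$.} Since $\Sigma\geq0$, we have $N^++N^-\geq0$. By (\ref{key}) and continuity, $S_sN\geq0$ everywhere, for all $s\in\R$. If $h_i=1$, then (\ref{group}) gives
$$(S_sN)_{h-e_i}=s\,c_{h-e_i,i}\,N_h+o(s)\quad\mbox{as }s\to0.$$
By (\ref{onewave}), we can make $N_h$ positive at any given point. As $s$ can have either sign, $c_{h-e_i,i}=0$. Since $h$ was arbitrary, all the coefficients $c$ vanish.

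\emph{Step 3: the coefficients $b$.} Read (\ref{key}) in state $h$, using (\ref{limit}) with $\Psi=\Phi^h_s$. The exponential factor and the cutoff cancel. With $x'=\Phi^h_s(x)$ and $A=(\Phi^h_s)'(x)$, we obtain
\begin{equation}\label{isometry}
\cN_{x,h}(a;A^\top\xi_1,A^\top\xi_2)=\cN_{x',h}(a;\xi_1,\xi_2).
\end{equation}
By continuity this holds for every $x$. Write $b=b_h$.

Let $d\geq2$. By Lemma \ref{lem:conformal}, $AA^\top$ is a multiple of the identity. Differentiating at $s=0$ gives $b'+(b')^\top=\frac2d(\mathrm{div}\,b)I$. Taking the divergence once and then twice, we find
$$\Delta b+\Big(1-\frac2d\Big)\nabla\,\mathrm{div}\,b=0,\qquad\Delta\,\mathrm{div}\,b=0.$$
The bounded harmonic function $\mathrm{div}\,b$ is constant. Hence $b$ is bounded and harmonic, so it is constant too.

Let $d=1$. By (\ref{onewave}) and (\ref{isometry}), $\sigma_{x,h}(1)=A\,\sigma_{x',h}(1)$. Also $b(x')=A\,b(x)$. So $\sigma_{x,h}(1)\,b(x)$ is constant along orbits. Since $\sigma_{\cdot,h}(1)$ is positive and bounded, $|b|$ is bounded away from zero on any nonconstant orbit. Such an orbit is then the whole line.

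In both cases, if $b\not\equiv0$, there is $c_0>0$ such that $|\Phi^h_s(x)-x|\geq c_0|s|$ for all $x$ and $s$. Take $0\leq\chi\in C_c^\infty$, not identically zero and supported in the unit ball. Then $S_s(\chi1_h)=(R^h_s\chi)1_h$ is bounded by $Ce^{C|s|}$ and supported in $\{|x|\geq c_0|s|-1\}$. By Lemma \ref{lem:basic}(ii), (\ref{symmetry}) and (\ref{L2}),
$$0<F(\chi1_h)=F(S_s(\chi1_h))\leq Ce^{C|s|}P(|B_T|\geq c_0|s|-1)^{1/2}.$$
The right side tends to zero as $s\to\infty$, a contradiction. Hence $b_h=0$.

\emph{Step 4: the coefficients $m$.} Now $F(e^{sm_h}\chi1_h)=F(\chi1_h)>0$ for every nonzero $0\leq\chi\in C_c^\infty$. If $m_h(x_0)\neq0$, take $\chi$ supported near $x_0$. The left side then tends to zero as $s\to+\infty$ or as $s\to-\infty$. So $m_h=0$, and case (i) is proved.

\emph{Case (ii).} Here $b_h=0$ by assumption. For $\chi\in C_c^\infty(\R^d)$ we have $L(\chi1_h)=\chi\omega^h$, where
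$$\omega^h=m_h1_h+\sum_{i:h_i=1}c_{h-e_i,i}\,1_{h-e_i}.$$
We show that $\omega^h=0$, by induction on the number of defaults in $h$. The induction hypothesis, which is empty for $h=0$, gives $L(\chi\omega^h)=m_h\chi\omega^h$. By (\ref{symmetry}),
$$[\chi\omega^h]=[e^{sm_h}\chi\omega^h]\quad\mbox{for all }s.$$

Suppose that $m_h(x_0)\neq0$, and take a nonzero $\chi\geq0$ supported near $x_0$. Letting $s$ tend to $+\infty$ or $-\infty$ shows that $\chi\omega^h$ is invisible. By Lemma \ref{lem:invisible}(ii), it equals $\chi m_h$ in every state. It thus has one sign, which contradicts Lemma \ref{lem:basic}(ii). So $m_h=0$.

It follows that $S_s(\chi1_h)=\chi1_h+s\chi\omega^h$ for every $\chi$. By (\ref{symmetry}), $|s|\,[\chi\omega^h]\leq2[\chi1_h]$ for all $s$. So $\chi\omega^h$ is invisible, and hence the same in all states. It vanishes in state $h$, so $\omega^h=0$.
\end{proof}

\begin{remark}
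\rm Subsection \ref{sec:example} shows that (s1) and (s2) cannot be weakened to (s). Finitely many maturities do not suffice either. Let $g$ and the $\gamma^i$ be independent of $x$, and put $\bar g=g+\dot\beta(t)\cdot z$, with $\beta$ smooth and $\beta(0)=0$. For maturity $T$ the value functions satisfy $\bar U(t,x,h)=U(t,x+\beta(T)-\beta(t),h)$. So the prices agree at every zero of $\beta$, although $\dot\beta$ need not vanish there.
\end{remark}

\section{Application to upper prices under model uncertainty}\label{sec:app}

We return to the problem which motivates \cite{PX}. Assume in this section that $\gamma^i(t,\cdot)\in C_b^\infty$. An \emph{ambiguity set} is a family of nonempty compact convex sets
$$\Theta(t,x,h)\subset\{(u,v,w)\in\R\times\R^d\times[-1+\eps_0,\infty)^k:\ w_i=0\mbox{ if }h_i=1\}$$
which is uniformly bounded and continuous in $(t,x)$ for the Hausdorff distance. We also require the maximum of each coordinate over $\Theta(t,x,h)$ to be a $C_b^\infty$ function of $x$.

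A model is a predictable process $\theta_t\in\Theta(t,B_t,H_{t-})$. Let $Q^\theta$ be its deflator, defined by (\ref{Q}). The upper price of a square integrable claim $\xi$ with maturity $T$ is $\sup_\theta E[Q^\theta_T\xi]$.

We say that a coordinate is \emph{uncertain} if the corresponding coordinate vector lies in the linear span of $\Theta(t,x,h)-\Theta(t,x,h)$ at every $(t,x,h)$. For $w_i$ this is required only when $h_i=0$. For a product of intervals, it means that the corresponding interval has positive length.

\begin{theorem}\label{thm:upper}
Suppose that two ambiguity sets $\Theta,\bar\Theta$ give the same upper price to $\phi(B_T,H_T)$, for all $T\in(0,T^*)$ and all $\phi\in C_c^\infty(\mathbb{X})$.

(i) If $v_1,\dots,v_d$ are uncertain for $\Theta$, then $\Theta=\bar\Theta$.

(ii) If $w_1,\dots,w_k$ are uncertain for $\Theta$, and $\Theta,\bar\Theta$ have the same projection on the $v$-space at every $(t,x,h)$, then $\Theta=\bar\Theta$.

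(iii) If $u$ takes a single common value on $\Theta(t,x,h)$ and $\bar\Theta(t,x,h)$ at every $(t,x,h)$, then each $\bar\Theta(t,x,h)$ is a translate of $\Theta(t,x,h)$.

In cases (i) and (ii), the two sets give the same price process $Y$ and the same hedging processes $(Z,\zeta)$ for every square integrable claim.
\end{theorem}

\begin{proof}
The generator
$$g(t,x,h,y,z,\varsigma)=\max_{(u,v,w)\in\Theta(t,x,h)}\Big(uy+v\cdot z+\sum_iw_i\gamma^i(t,x)\varsigma_i\Big)$$
satisfies (a)-(c), (r) and (s), with $g^\infty=g$. Let $(Y,Z,\zeta)$ solve (\ref{bsde}), and let $g^\theta\leq g$ be the linear generator of a model $\theta$. It\^o's formula for $Q^\theta Y$ gives
$$Y_0=E\Big[Q^\theta_T\xi+\int_0^TQ^\theta_t\,(g-g^\theta)(t,B_t,H_t,Y_t,Z_t,\zeta_t)\,dt\Big].$$
The integral is nonnegative, and it vanishes for a measurable choice of maximizer. So the upper price is $Y_0$, as explained in \cite{PX}.

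The spread $\Sigma(t,x,h,p)$ vanishes exactly when $(y,z,(\gamma^i\varsigma_i)_i)$ is orthogonal to $\Theta-\Theta$. Hence (s1) holds in case (i), and (s2) holds in case (ii). Also, $g(t,x,h,0,z,0)$ is the support function of the projection of $\Theta$ on the $v$-space.

In cases (i) and (ii), Theorem \ref{thm:main} gives $g=\bar g$ for $t\in(0,T^*)$. In case (iii), Theorem \ref{thm:linear} shows that $g-\bar g$ is linear for these $t$. By continuity, the conclusions extend to $[0,T^*]$. A compact convex set is determined by its support function, and adding a linear function translates the set. The last assertion follows from uniqueness for (\ref{bsde}).
\end{proof}

\begin{remark}
\rm The width of the drift uncertainty at time $T$ can be seen at the single maturity $T$. For $0\leq\chi\in C_c^\infty(\R^d)$ and $\xi\in\R^d\setminus\{0\}$, Lemma \ref{lem:wave}, (\ref{onewave}) and (\ref{limit}) give
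$$\lim_{n\to\infty}F_T\big(\phi+n\chi\sin(n\xi\cdot x)1_h\big)=F_T\Big(\phi+\frac{2\chi\,\sigma_{\cdot,h}(\xi)}{\pi|\xi|^2}\,1_h\Big).$$
Here $\sigma_{x,h}(\xi)$ is the difference between the maximum and the minimum of $v\cdot\xi$ over $\Theta(T,x,h)$.
\end{remark}

\appendix
\section{Appendix: Some basic results}

The first result is the Markovian form of the decomposition of a BSDE with defaults into Brownian BSDEs; compare \cite{KL}.

\begin{proposition}\label{prop:markov}
Let $g$ satisfy (a) and (b), and put $G=g+\sum_{i:h_i=0}\gamma^i\varsigma_i$. For $\phi\in\cB$ there is a unique $U$, with $\sqrt\tau\,\|U(T-\tau)\|_1$ bounded, such that
\begin{equation}\label{mild}
U(T-\tau)=\cP_\tau\phi+\int_0^\tau\cP_{\tau-r}\,G\big(T-r,\cdot,JU(T-r)\big)\,dr,\qquad0<\tau\leq T.
\end{equation}
The solution of (\ref{bsde}) with $\xi=\phi(B_T,H_T)$ is given for $t<T$ by $Y_t=U(t,B_t,H_t)$ and $(Z_t,\zeta_t)=(\nabla U,DU)(t,B_t,H_{t-})$. In particular,
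\begin{equation}\label{flow}
F_T(\phi)=F_t(U(t)),\qquad0<t<T.
\end{equation}
If $U'$ corresponds to $\phi'$, then
\begin{equation}\label{short}
\|(U-U')(T-\tau)-\cP_\tau(\phi-\phi')\|\leq C\sqrt\tau\,\|\phi-\phi'\|.
\end{equation}
If $\phi\in\cS$, then
\begin{equation}\label{smooth}
\|U(T-\tau)-\phi\|_1\leq C\sqrt\tau\,\|\phi\|_2.
\end{equation}
The constants do not depend on $T\leq T^*$.
\end{proposition}

\begin{proof}
We have $\|\cP_r\psi\|_1\leq Cr^{-1/2}\|\psi\|$ for $r\leq T^*$. For large $\beta$, the operator $m\mapsto C\int_0^\tau(\tau-r)^{-1/2}m(r)dr$ has norm at most $\frac12$ for the norm $\sup_\tau e^{-\beta\tau}\sqrt\tau\,|m(\tau)|$. This gives existence and uniqueness by contraction. It also shows that, for $m\geq0$ with $\sqrt\tau\,m(\tau)$ bounded,
\begin{equation}\label{gronwall}
m(\tau)\leq\frac K{\sqrt\tau}+C\int_0^\tau\frac{m(r)\,dr}{\sqrt{\tau-r}}\ \mbox{ for all }\tau\quad\Longrightarrow\quad m(\tau)\leq\frac{C'K}{\sqrt\tau}.
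\end{equation}
Apply this to $m(\tau)=\|(U-U')(T-\tau)\|_1$ and insert the result in (\ref{mild}). This gives (\ref{short}). For $\phi\in\cS$, the contraction also works without the weight $\sqrt\tau$. It gives $\|U(t)\|_1\leq C\|\phi\|_1$, and (\ref{smooth}) follows from (\ref{mild}).

For bounded Borel $\psi$, the martingale $(\cP_{s-t}\psi(B_t))_{t<s}$ has integrand $\nabla\cP_{s-t}\psi(B_t)$. By (\ref{mild}) and the stochastic Fubini theorem,
$$dU_h(t,B_t)=-G\big(t,B_t,h,JU(t,B_t,h)\big)\,dt+\nabla U_h(t,B_t)\,dB_t.$$
The product rule applied to $\sum_h1_{\{H_t=h\}}U_h(t,B_t)$ now gives (\ref{bsde}).
\end{proof}

The next formula is the one behind the comparison theorem of \cite{PX}.

\begin{proposition}
Let $g$ satisfy (a)-(c), and let $g'$ satisfy (a) and (b). Let $(Y,Z,\zeta)$ and $(Y',Z',\zeta')$ solve (\ref{bsde}) with data $(g,\xi)$ and $(g',\xi')$. Then
\begin{equation}\label{linearize}
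Y_0-Y_0'=E\Big[Q_T(\xi-\xi')+\int_0^TQ_t\,(g-g')(t,B_t,H_t,Y'_t,Z'_t,\zeta'_t)\,dt\Big],
\end{equation}
where $Q>0$ and $\sup_tE[Q_t^2+Q_t^{-1}]\leq C$. The constant depends only on $T^*$, $d$, $k$, the bounds on the $\gamma^i$ and the constants in (b), (c) for $g$. In particular,
\begin{equation}\label{L2}
|F_T(\phi)-F_T(\phi')|\leq C\big(E|(\phi-\phi')(B_T,H_T)|^2\big)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Change the arguments of $g$ one at a time. The increment of $g$ between the two solutions then takes the form
$$u_t(Y_t-Y_t')+v_t\cdot(Z_t-Z'_t)+\sum_iw^i_t\,1_{\{\tau_i>t\}}\gamma^i(t,B_t)(\zeta^i_t-\zeta'^i_t),$$
with $u,v,w$ bounded and predictable, and $w^i\geq-1+\eps_0$. Let
\begin{equation}\label{Q}
dQ_t=Q_{t-}(u_t\,dt+v_t\cdot dB_t+w_t\cdot dM_t),\qquad Q_0=1.
\end{equation}
There are at most $k$ jumps, so $Q$ lies between two positive multiples of the stochastic exponential of $\int v\cdot dB$. This gives the moment bounds. It\^o's formula for $Q(Y-Y')$ gives (\ref{linearize}).
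\end{proof}

\begin{lemma}\label{lem:phase}
Let $\alpha\in C_c^\infty(\R^d)$, let $\xi\in\R^d\setminus\{0\}$, and let $\Psi$ be a regular diffeomorphism. Put $\varphi=\xi\cdot\Psi$ and $\psi^n=n\alpha\sin(n\varphi)$. Then (\ref{wave}) holds, with a constant depending only on $T$, $\xi$ and bounds for finitely many derivatives of $\alpha$, $\Psi'$ and $(\Psi')^{-1}$. For each $\rho>0$, uniformly in $x$,
\begin{equation}\label{wkb}
n^{-2}\,\nabla\cP_{\rho/n^2}\psi^n=\alpha\,e^{-\rho|\nabla\varphi|^2/2}\cos(n\varphi)\,\nabla\varphi+O(1/n).
\end{equation}
\end{lemma}

\begin{proof}
The gradient $\nabla\varphi$ is bounded away from zero, and
$$e^{in\varphi}=(in)^{-1}|\nabla\varphi|^{-2}\,\nabla\varphi\cdot\nabla e^{in\varphi}.$$
Integrate by parts four times against the heat kernel. Its derivatives of order at most four have $L^1$ norm at most $Cr^{-2}$ for $r\leq T$. This gives
$$\|\cP_r(\alpha e^{in\varphi})\|\leq C\min(1,n^{-4}r^{-2}).$$
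Apply this bound also to the two terms of $\nabla\psi^n=n\sin(n\varphi)\nabla\alpha+n^2\alpha\cos(n\varphi)\nabla\varphi$. This proves (\ref{wave}).

For (\ref{wkb}), write $\nabla\cP_{\rho/n^2}\psi^n(x)=E[\nabla\psi^n(x+B_\rho/n)]$ and use
$$n\varphi(x+B_\rho/n)=n\varphi(x)+\nabla\varphi(x)\cdot B_\rho+O(|B_\rho|^2/n).$$
The Gaussian characteristic function gives the factor $e^{-\rho|\nabla\varphi|^2/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCHMP} P. Briand, F. Coquet, Y. Hu, J. M\'emin, S. Peng, A converse comparison theorem for BSDEs and related properties of $g$-expectation, Electron. Comm. Probab. 5 (2000) 101--117.

\bibitem{C} Z. Chen, A property of backward stochastic differential equations, C. R. Acad. Sci. Paris S\'er. I 326 (1998) 483--488.

\bibitem{CE} Z. Chen, L. Epstein, Ambiguity, risk, and asset returns in continuous time, Econometrica 70 (2002) 1403--1443.

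\bibitem{CM} R. Cont, A. Minca, Recovering portfolio default intensities implied by CDO quotes, Math. Finance 23 (2013) 94--121.

\bibitem{D} B. Dupire, Pricing with a smile, Risk 7 (1994) 18--20.

\bibitem{GW} M. Grigorova, J. Wheeldon, European options in market models with multiple defaults: the BSDE approach, arXiv:2601.01250 (2026).

\bibitem{Gy} I. Gy\"ongy, Mimicking the one-dimensional marginal distributions of processes having an It\^o differential, Probab. Theory Related Fields 71 (1986) 501--516.

\bibitem{KL} I. Kharroubi, T. Lim, Progressive enlargement of filtrations and backward stochastic differential equations with jumps, J. Theoret. Probab. 27 (2014) 683--724.

\bibitem{KV} R. Kohn, M. Vogelius, Determining conductivity by boundary measurements, Comm. Pure Appl. Math. 37 (1984) 289--298.

\bibitem{KLU} Y. Kurylev, M. Lassas, G. Uhlmann, Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations, Invent. Math. 212 (2018) 781--857.

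\bibitem{PCP} J. Park, D. Criens, H. Park, Valuation reveals uncertainty, arXiv:2606.29572 (2026).

\bibitem{P} S. Peng, Modelling derivatives pricing mechanisms with their generating functions, arXiv preprint (2006).

\bibitem{PX} S. Peng, X. Xu, BSDEs with random default time and their applications to default risk, arXiv preprint (2009).

\bibitem{SFJ} X. Shi, S. Fan, L. Jiang, Converse comparison of $g$-expectations and uniqueness of generators of BSDEs: a novel approach and some sharp results, arXiv:2611.34304 (2026).

\bibitem{T} L. Tartar, Compensated compactness and applications to partial differential equations, in: Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, Vol. IV, Pitman, 1979, 136--212.

\end{thebibliography}

\end{document}
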